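# Resolution Limits for Single-Pole Atoms via the Entropy of the Sampling Set

Claude

*Autonomous unpublished manuscript*

**Abstract—Which poles of a linear system can the atomic norm resolve from a given set of frequency samples? We answer this question, up to absolute constants, for arbitrary finite sampling sets. Any number of poles is recovered exactly if they are separated in the hyperbolic metric and each has large visibility. The visibility of a pole is the entropy of the gaps between the samples, as seen from that pole, plus a term accounting for the assumed stability margin. Apart from two explicit edge cases, both conditions are also necessary. The necessity of visibility follows from a Bernstein type inequality in which entropy replaces the degree. For two poles and complete data, the limit is exactly the pseudo-hyperbolic distance $\sqrt3/2$.**

## I. INTRODUCTION

Atomic norm minimization recovers a signed combination of atoms only when the atoms are sufficiently different. For complex sinusoids, Candès and Fernandez-Granda showed that a separation of order $1/n$ is enough [1]. Tang used Markov-Bernstein type inequalities to show that separation is necessary for sinusoids, spherical harmonics, and rank-one tensors [2].

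The list of examples in [2] ends with an atomic set that none of its theorems covers: the single-pole linear systems of Shah, Bhaskar, Tang, and Recht [3], observed on a set of frequencies. Here the dual functions are weighted rational functions whose poles are the observation points. It is not evident what should take the place of the degree. We therefore ask: *how does the placement of the samples determine which poles can be resolved?*

The answer involves an entropy. The samples cut the unit circle into arcs, and each pole assigns a probability to every arc through harmonic measure. Without a known stability margin, the Shannon entropy of these probabilities governs whether the pole is recovered. For example, recovering one pole at the origin from a band of relative width $\varepsilon$ then takes $e^{\Theta(1/\varepsilon)}$ noise-free samples, although two samples determine a single-pole system algebraically. In contrast, $O(\log(1/\delta))$ well-placed samples resolve every well-separated set of poles in $[0,1-\delta]$.

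The closest work is [3], which relates this atomic norm to the Hankel nuclear norm and bounds the estimation error for equispaced samples. Algorithms are developed in [4], a general necessary separation condition appears in [5], and recovery from random measurements under separation in an intrinsic metric is studied in [6]. To our knowledge, no exact recovery criterion for complex poles and arbitrary samples was previously available.

Our tools come from function theory. The atoms generate the minimal Möbius invariant space, whose dual is the Bloch space [7]. Interpolation on separated sets is classical in such spaces [8], but it loses a constant factor, which a dual certificate cannot afford. The entropy is that of Beurling and Carleson [9]. Combining it with outer functions and with regions tangent to the circle goes back to [9], [10].

Section II defines the atoms and the visibility. Section III states the sufficient conditions. Section IV proves them by duality and then derives the Bernstein type inequality and the resolution limit. Section V lists open problems.

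## II. SINGLE-POLE ATOMS AND ATOMIC DECOMPOSITIONS

### A. Atoms and resolvable sets

Let $\mathbb D$ be the open unit disk, $\mathbb T$ its boundary, and $\mathbb D_\rho=\{|w|\le\rho\}$ with $0<\rho<1$. The sampling set $Z\subset\mathbb T$ is finite and nonempty unless stated otherwise. The atoms are
$$a(w)=\Big[\frac{1-|w|^2}{z-w}\Big]_{z\in Z},\qquad w\in\mathbb D_\rho .$$
Given $\mu^\star=\sum_{j=1}^r c_j\delta_{w_j}$, consider the following problem over complex measures on $\mathbb D_\rho$:
$$\text{minimize }\|\mu\|_{\rm TV}\quad\text{subject to}\quad\int a\,d\mu=\int a\,d\mu^\star. \tag{1}$$

**Definition 1.** The set $S=\{w_1,\dots,w_r\}\subset\mathbb D_\rho$ is *resolvable* if $\mu^\star$ solves (1) for all $c_1,\dots,c_r\in\mathbb C$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### B. Separation and visibility

Put $\varphi_w(u)=(u-w)/(1-\bar wu)$. The hyperbolic distance $d$ is given by $\tanh(d(u,w)/2)=|\varphi_w(u)|$. A set is *$\Delta$-separated* if its points have pairwise distance at least $\Delta$. We write $B(w)=\{u:|\varphi_w(u)|\le1/2\}$.

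Let $P_w(z)=(1-|w|^2)/|z-w|^2$, and let $\omega_w=P_w\,|dz|/2\pi$ be harmonic measure. We use the standard estimates
$$\omega_u\le e^{d(u,w)}\omega_w,\qquad 1-|u|\ge e^{-d(u,w)}(1-|w|). \tag{2}$$

**Definition 2.** The *gaps* of $Z$ are the components $J$ of $\mathbb T\setminus Z$. The *entropy* and the *visibility* at $w$ are
$$H_Z(w)=\sum_J\omega_w(J)\log\frac1{\omega_w(J)},\qquad V(w)=H_Z(w)+(1-\rho)\sum_{z\in Z}P_w(z).$$

The second term reflects the prior knowledge $|w|\le\rho$ and vanishes as $\rho\to1$. Note that
$$H_Z(w)\ge-\log\max_J\omega_w(J). \tag{3}$$

**Example 1** (Sampling sets)**.**

1) For $n$ equispaced samples, (3) gives $H_Z(w)\ge\log(n(1-|w|)/2)$.

2) For $n\ge2$ samples in an arc of length $2\pi\varepsilon\le\pi$,
$$V(0)\le\varepsilon\log n+\varepsilon\log(e/\varepsilon)+n(1-\rho).$$
If they divide the arc into $n-1$ equal parts, then $V(0)\ge\varepsilon\log(n-1)+n(1-\rho)$.

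## III. SUFFICIENT CONDITIONS FOR RESOLVING POLES

**Theorem 1.** *There are absolute constants $\Delta_0$ and $\Lambda_0$ with the following property. If $S\subset\mathbb D_\rho$ is $\Delta_0$-separated and $V(w_j)\ge\Lambda_0$ for every $j$, then every $\mu^\star$ supported on $S$ is the unique solution to (1).*

The constants do not depend on $Z$, $\rho$, or the number of poles. Visibility is checked one pole at a time, even though all poles share the same samples. The proof is given in Section IV-A.

By Example 1, $C/(1-\max_j|w_j|)$ equispaced samples suffice. More generally, we obtain sampling sets of optimal size for any region.

**Corollary 1.** *Let $U\subset\mathbb D_\rho$ be nonempty, and let $N$ be the least number of hyperbolic disks of radius $1$ that cover $U$. Some set of at most $CN$ samples resolves every $\Delta_0$-separated subset of $U$. No set of fewer than $cN$ samples does so.*

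*Proof:* For each center of the cover, take $M=\lceil e^{\Lambda_0+1}\rceil$ samples that cut $\mathbb T$ into arcs of equal harmonic measure. By (2) and (3), their union has entropy at least $\Lambda_0$ on $U$. Conversely, a maximal $\Delta_0$-separated subset of $U$ has at least $cN$ points, and the atoms of a resolvable set are linearly independent. ∎

## IV. DUALITY, AN ENTROPY BERNSTEIN INEQUALITY, AND RESOLUTION LIMIT

### A. Duality

Let $\mathcal R$ be the span of the functions $w\mapsto1/(z-w)$, $z\in Z$. For $f$ analytic in $\mathbb D$, write
$$Q_f(w)=(1-|w|^2)f(w),\qquad\|f\|_\rho=\max_{\mathbb D_\rho}|Q_f|.$$
If $\varphi$ is an automorphism of $\mathbb D$, $\zeta=\varphi(w)$, and $f=\varphi'\cdot(\tilde f\circ\varphi)$, then
$$Q_f(w)=\frac{\varphi'(w)}{|\varphi'(w)|}\,Q_{\tilde f}(\zeta). \tag{4}$$
We call $\tilde f$ the expression of $f$ in the coordinate $\zeta$. The standard duality criterion [1], [2] reads as follows.

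**Proposition 1.** *Suppose all $c_j\ne0$. Then $\mu^\star$ solves (1) if and only if some $f\in\mathcal R$ satisfies $\|f\|_\rho\le1$ and $Q_f(w_j)=\bar c_j/|c_j|$ for all $j$. The solution is unique if, in addition, $|Q_f|<1$ on $\mathbb D_\rho\setminus S$ and the atoms $a(w_j)$ are linearly independent.*

We need two lemmas. The first is stated in the upper half-plane.

**Lemma 1.** *Let $\Phi(w,v)=(\operatorname{Im}w)^{1/2}(\operatorname{Im}v)^{3/2}|w-\bar v|^{-2}$. If $\{w_j\}$ is $1$-separated, then $\sum_j\Phi(w,w_j)\le C$ for all $w$.*

*Proof:* The hyperbolic disks of radius $1/2$ about the $w_j$ have disjoint interiors, and $\Phi(w,\cdot)$ varies by a bounded factor on each. With $y=\operatorname{Im}w$, the integral of $\Phi(w,\cdot)$ against hyperbolic area is
$$y^{1/2}\int_0^\infty\frac{\pi\,ds}{s^{1/2}(y+s)}=\pi^2.\qquad∎$$

The second lemma shows that a superposition of atoms which vanishes on the samples is small near all visible poles at once.

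**Lemma 2.** *Let $F=\mathrm{const}+\int\varphi_w\,d\nu(w)$, where $\nu$ has compact support in $\mathbb D$. Suppose $F$ vanishes on finite sets $Z\subset\mathbb T$ and $Y\subset\mathbb D$, either of which may be empty (with $H_\emptyset=0$). Let $\{w_j\}$ be $1$-separated, with*
$$H_Z(w_j)+\sum_{p\in Y}\big(1-|\varphi_p(w_j)|^2\big)\ge\Lambda\quad\text{for all }j.$$
*If $\Lambda$ exceeds an absolute constant, then*
$$\sum_j\max_{B(w_j)}|F|\le Ce^{-c\Lambda}\|\nu\|_{\rm TV}.$$

*Proof:* Each $\varphi_w$ has variation $2\pi$ on $\mathbb T$. Hence the variations $v_J$ of $F$ on the gaps sum to at most $2\pi\|\nu\|_{\rm TV}$.

Pass to the upper half-plane, sending a point of $Z$ to infinity if $Z\neq\emptyset$. Then
$$F(u)=\mathrm{const}+\int\frac{\operatorname{Im}w}{u-\bar w}\,d\nu_1(w),\qquad\|\nu_1\|_{\rm TV}=2\|\nu\|_{\rm TV}.$$
On a bounded gap $J$ we have $|F|\le v_J$. Let $t_J$ be its midpoint and put $w_J=t_J+i|J|$. Define
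$$\lambda=|\nu_1|+\sum_{J\text{ bounded}}v_J\delta_{w_J},\qquad b_j=\int\Phi(w,w_j)\,d\lambda(w),\qquad m_j=\max_{B(w_j)}|F|.$$
Lemma 1 gives $\sum_jb_j\le C\|\nu\|_{\rm TV}$. It therefore suffices to prove $m_j\le Ce^{-c\Lambda}b_j$. By translation and dilation we may assume $w_j=i$.

For real $t$,
$$F(t)=F(i)+F'(i)(t-i)+\int\frac{(t-i)^2\operatorname{Im}w}{(i-\bar w)^2(t-\bar w)}\,d\nu_1(w).$$
Cauchy's estimate gives $|F(i)|+|F'(i)|\le Cm_j$. The Cauchy-Schwarz inequality gives $\int|t+i|^{-1}|t-\bar w|^{-1}dt\le\pi(\operatorname{Im}w)^{-1/2}$. Consequently $\int|F(t)|\,|t+i|^{-3}dt\le C(m_j+b_j)$.

Let $W=|J|^{-1/2}$ on each gap with $|J|\le1$, and $W=1$ elsewhere. On such a gap,
$$\int_J\frac{|F|W}{|t+i|^3}\,dt\le Cv_J\frac{|J|^{1/2}}{|w_J+i|^2}=Cv_J\Phi(w_J,i).$$
Therefore
$$\int_{\mathbb R}\frac{|F|W}{|t+i|^3}\,dt\le C(m_j+b_j).$$
Let $O$ be the outer function with boundary modulus $W$, and let $\Pi$ be the Blaschke product with zeros $Y$. The last integral is the $H^1$ norm of $FO\Pi^{-1}(u+i)^{-3}$. Point evaluations on $B(i)$ are uniformly bounded on $H^1$, so
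$$|F|\le C(m_j+b_j)\,|\Pi|/|O|\quad\text{on }B(i). \tag{5}$$

If $t\in J$, then $\omega_i(J)\ge c\min(|J|,1)/(1+t^2)$. Taking logarithms and integrating against $\omega_i$ gives $H_Z(i)\le2\log|O(i)|+C$. Since $\log|O|$ is nonnegative and harmonic, Harnack's inequality yields $\log|O|\ge H_Z(i)/6-C$ on $B(i)$. On the same disk,
$$\log|\Pi|\le-\tfrac12\sum_{p\in Y}(1-|\varphi_p|^2)\le-c\sum_{p\in Y}(1-|\varphi_p(i)|^2),$$
because $1-|\varphi_p(u)|^2=\cosh^{-2}(d(p,u)/2)$. Thus (5) implies $m_j\le Ce^{-c\Lambda}(m_j+b_j)$. For large $\Lambda$, the term in $m_j$ on the right is absorbed by the left side. ∎

*Proof of Theorem 1:* Let $S$ be $\Delta$-separated with $\Delta\ge3$. Replacing $1-\rho$ by $(1-\rho)/3$ enlarges the feasible set of (1) and lowers $V$ by at most a factor of $3$. By (2), we may thus assume that $B(w_j)\subset\mathbb D_\rho$ and $V(w_j)\ge\Lambda$ for all $j$, where $\Delta$ and $\Lambda$ are as large as we wish.

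*Step 1: measures that the samples do not detect.* Let $\nu$ be a measure on $\mathbb D_\rho$ with $\int a\,d\nu=0$, and set
$$F(u)=\int\frac{(1-|w|^2)u}{1-\bar wu}\,d\bar\nu(w)=\int(\varphi_w(u)+w)\,d\bar\nu(w).$$
For $u\in\mathbb T$ the integrand is the conjugate of $(1-|w|^2)/(u-w)$, so $F$ vanishes on $Z$. We claim that
$$\sum_j\max_{B(w_j)}|F|\le Ce^{-c\Lambda}\|\nu\|_{\rm TV}. \tag{6}$$
Lemma 2 handles the poles with $H_Z(w_j)\ge\Lambda/2$.

For the remaining poles, let $\sigma=(1+\rho)/2$. The function $F(u/\sigma)$ vanishes on $Y=\sigma Z$. Up to a constant, it is the integral of $\varphi_{w/\sigma}(u)$ against $\bar\nu$ with weight
$$\frac{1-|w|^2}{\sigma(1-|w/\sigma|^2)}\le2.$$
Since $d(w_j,\sigma w_j)\le\log2$, the points $\sigma w_j$ are $1$-separated. Moreover $|1-\sigma^2\bar w_jz|\le2|z-w_j|$, so
$$1-|\varphi_{\sigma z}(\sigma w_j)|^2=\frac{(1-\sigma^2)(1-\sigma^2|w_j|^2)}{|1-\sigma^2\bar w_jz|^2}\ge c(1-\rho)P_{w_j}(z).$$
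Lemma 2 therefore applies to $F(u/\sigma)$ at these points, with $c\Lambda$ in place of $\Lambda$. The Schwarz-Pick lemma gives $\sigma B(w_j)\subset B(\sigma w_j)$, which proves (6).

*Step 2: approximate certificates.* Let $\varphi_j$ be the automorphism with $\varphi_j(w_j)=0$ and $\varphi_j(1)=1$. As in [1], we use two functions per pole, one for the value and one for the derivative. For $x=(\alpha_j,\beta_j)_j\in\mathbb C^{2r}$, put
$$E_x=\sum_j\varphi_j'\cdot\big[\alpha_j(1-\varphi_j^3)+\beta_j(\varphi_j-\varphi_j^3)\big].$$
The identity
$$\frac{\overline{\varphi_j'(w)}\,\varphi_j'(u)}{(1-\overline{\varphi_j(w)}\varphi_j(u))^2}=\frac1{(1-\bar wu)^2},$$
inserted in the integral for $F'$, shows that $\int Q_{\varphi_j'\varphi_j^k}\,d\nu$ is the conjugate of the coefficient of $\zeta^{k+1}$ in $F\circ\varphi_j^{-1}$. By Cauchy's estimate and (6),
$$\Big|\int Q_{E_x}\,d\nu\Big|\le Ce^{-c\Lambda}\|x\|_\infty\|\nu\|_{\rm TV}.$$
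This holds for every $\nu$ annihilating $\{Q_f:f\in\mathcal R\}$. By the Hahn-Banach theorem, there is $f_x\in\mathcal R$ with
$$\|f_x-E_x\|_\rho\le Ce^{-c\Lambda}\|x\|_\infty.$$

The $k$th term of $Q_{E_x}(w)$ has modulus at most
$$5\|x\|_\infty(1-|\varphi_k(w)|^2)\,|1-\varphi_k(w)|=\frac{20\|x\|_\infty\Phi(w,w_k)}{\cosh(d(w,w_k)/2)},$$
where $\Phi$ is evaluated in a half-plane model with $1$ sent to infinity.

Let $U_j$ be the set of points of $\mathbb D_\rho$ for which $w_j$ is a nearest pole. It contains $B(w_j)$, and its points are at distance at least $\Delta/2$ from the other poles. By Lemma 1, the terms with $k\ne j$ sum to at most $Ce^{-\Delta/4}\|x\|_\infty$ on $U_j$. Hence, in the coordinate $\zeta=\varphi_j(w)$,
$$\tilde f_x=\alpha_j(1-\zeta^3)+\beta_j(\zeta-\zeta^3)+e_j,\qquad|Q_{e_j}|\le\eta\|x\|_\infty\ \text{ on }\varphi_j(U_j), \tag{7}$$
where $\eta=C(e^{-c\Lambda}+e^{-\Delta/4})$.

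*Step 3: exact certificates.* Let $Lf\in\mathbb C^{2r}$ list the pairs $(\tilde f(0),\tilde f'(0))$ in the coordinates $\varphi_j$. By (7) and Cauchy's estimate on $|\zeta|=1/2$,
$$\|Lf_x-x\|_\infty\le3\eta\|x\|_\infty.$$
Given unimodular numbers $s_j$, define $x_0=(s_j,0)_j$ and $x_{k+1}=x_k-Lf_{x_k}$. If $\eta\le1/6$, the series $f=\sum_kf_{x_k}$ converges in $\mathcal R$ and satisfies $Lf=x_0$.

Summing (7) gives $\tilde f=s_j(1-\zeta^3)+e$, with $|Q_e|\le C\eta$ on $\varphi_j(U_j)$ and $e(0)=e'(0)=0$. It follows that $|Q_e|\le C\eta|\zeta|^2$ on $\varphi_j(U_j)$. Indeed, this is the Schwarz lemma for $|\zeta|\le1/2$ and is immediate for $|\zeta|>1/2$. Since $(1-t^2)(1+t^3)\le1-t^2/2$ on $[0,1]$,
$$|Q_f(w)|\le1-(\tfrac12-C\eta)|\varphi_j(w)|^2,\qquad w\in U_j.$$
For large $\Delta$ and $\Lambda$, this is less than $1$ away from $S$. By (4), the values $Q_f(w_j)$ are arbitrary unimodular numbers, which also forces the atoms to be linearly independent. Proposition 1 completes the proof. ∎

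### B. A Bernstein type inequality with entropy

With a single sample $z$, every $f\in\mathcal R$ satisfies $f'=f/(z-w)$. Visibility bounds how far additional samples allow $f$ to depart from this equation.

**Proposition 2.** *Let $f\in\mathcal R$, $z\in Z$, and $1-|w|\ge14(1-\rho)$. Then*
$$(1-|w|^2)^2\Big|f'(w)-\frac{f(w)}{z-w}\Big|\le C\,V(w)\,\|f\|_\rho. \tag{8}$$

*Proof:* Assume $\|f\|_\rho=1$, and write $Z=\{z_k\}$ with $z_0=z$.

*Step 1: normalization.* Put $v=w/\rho$. Both $v$ and $w/\rho^2$ lie within $(1-|w|)/4$ of $w$. The coordinate $\zeta=\varphi_v(u/\rho)$ maps $\mathbb D_\rho$ onto $\overline{\mathbb D}$ and sends $w$ to $0$. Define
$$g(\zeta)=\frac{1-|v|^2}{6|z-v|}\,(z-u)f(u).$$
Then (8) follows once we show $|g'(0)|\le CV(w)$.

For $t=u/\rho\in\mathbb D$,
$$|(z-u)f(u)|\le\frac{|z-t|+1-\rho}{1-|u|^2}\le\frac{3|z-t|}{1-|t|^2}.$$
Put $\zeta_k=\varphi_v(z_k)$. Substituting $t=(\zeta+v)/(1+\bar v\zeta)$ gives
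$$\frac{|z-t|}{1-|t|^2}=\frac{|\zeta-\zeta_0|}{1-|\zeta|^2}\cdot\frac{|1+\bar v\zeta|\,|z-v|}{1-|v|^2}.$$
Hence
$$|g(\zeta)|\le\frac{|\zeta-\zeta_0|}{1-|\zeta|^2},\qquad\zeta\in\mathbb D. \tag{9}$$

The function $(z-u)f(u)$ is bounded at infinity. So the only possible poles of $g$ on the Riemann sphere are simple poles at $p_k=\varphi_v(z_k/\rho)$. They satisfy
$$|p_k-\zeta_k|=\frac{(\rho^{-1}-1)(1-|v|^2)}{|z_k-v|\,|z_k-w/\rho^2|}\le C(1-\rho)P_w(z_k).$$

The points $\zeta_k$ cut $\mathbb T$ into arcs of length $2\pi\omega_v(J)$. The function $h(s)=s\log(1/s)$ is concave and vanishes at $0$ and $1$. Thus $s'\le As$ and $1-s'\le A(1-s)$ together imply $h(s')\le Ah(s)$. By (2), $H_Z(v)\le CH_Z(w)$. Therefore
$$R:=100\Big(H_Z(v)+\sum_k|p_k-\zeta_k|\Big)\le CV(w).$$
It remains to show $|g'(0)|\le CR$. If $R>1/20$, this follows from (9) and Cauchy's estimate, so assume $R\le1/20$. By (3), the arcs other than the longest have total length at most $2\pi R/100$. We call them *short*.

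*Step 2: tangent disks.* Let $D_k$ be the closed disk with center $(1-R)\zeta_k$ and radius $R$. Let $\Omega$ be the complement of $\bigcup_kD_k$ in the Riemann sphere. Parameterize $\partial D_k$ by
$$\xi=\zeta_k(1-R+Re^{i\theta}),\qquad|\theta|\le\pi.$$
Then $1-|\xi|^2=4R(1-R)\sin^2(\theta/2)$ and $|\xi-\zeta_0|\le3R$. By (9),
$$\log|g(\xi)|\le2\log(\pi/|\theta|). \tag{10}$$

Let $T_k$ be the set of $\theta$ for which $\xi\in\partial\Omega$. For such $\theta$, no other center is closer to $\xi$ than that of $D_k$. Suppose the arc following $\zeta_k$ is short, with length $2\pi s$. Every positive $\theta\in T_k$ then satisfies
$$R\sin\theta\le\arg(\xi/\zeta_k)\le\pi s.$$
These $\theta$ form a set of measure at most $\pi^2s/R$. The integral of $\log(\pi/\theta)$ over it is at most
$$\int_0^{\pi^2s/R}\log\frac\pi\theta\,d\theta\le\frac{\pi^2}{R}\,s\log\frac1s.$$
The same argument applies to negative $\theta$ and the preceding arc. The longest arc accounts for only two half-circles. Summing,
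$$\sum_k\int_{T_k}\log\frac\pi{|\theta|}\,d\theta\le C+\frac{CH_Z(v)}R\le C. \tag{11}$$

*Step 3: the maximum principle.* Fix $\zeta$ with $|\zeta-\zeta_0|\ge10R$. It is at distance at least $8R$ from every center. Harmonic measure and Green's function can only increase when $\Omega$ is enlarged to the exterior of a single $D_k$. Thus the harmonic measure $\omega^\Omega_\zeta$ is at most $C\,d\theta$ on $\partial\Omega\cap\partial D_k$, and $G_\Omega(\zeta,p_k)\le C|p_k-\zeta_k|/R$. The Poisson-Jensen inequality, with (10) and (11), gives
$$\log|g(\zeta)|\le\int_{\partial\Omega}\log|g|\,d\omega^\Omega_\zeta+\sum_kG_\Omega(\zeta,p_k)\le C.$$
So $g$ is analytic and bounded by $C$ on the unit disk of the variable $10R/(\zeta-\zeta_0)$. At $\zeta=0$, this variable has modulus $10R\le1/2$ and derivative of modulus $10R$. Cauchy's estimate gives $|g'(0)|\le CR$. ∎

### C. Resolution limit

We can now state the converse to Theorem 1.

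**Theorem 2.** *Suppose that $1-|w|\ge14(1-\rho)$ for every $w\in S$.*

1) *If $S$ is resolvable, with $Z$ finite or $Z=\mathbb T$, then $|\varphi_{w_i}(w_j)|\ge\sqrt3/2$ for all $i\ne j$.*

2) *If $Z=\mathbb T$ and $S$ has two points, the condition in 1) is also sufficient.*

3) *If $S$ is resolvable and $Z$ is finite, then every $w\in S$ satisfies $V(w)\ge c$, unless $|w|>1/2$ and every sample lies within distance $2(1-|w|)$ of $w$. In that case, $V(w)\ge c(1-|w|)$.*

The exception in 3) occurs only when the entire sampling set lies in the resonance band of that one pole.

*Proof:* For 1) and 2), choose a coordinate in which two given poles are at $\pm a$, with $a>0$. Put $b=1/\sqrt3$. The separation condition is equivalent to $a\ge b$.

1) Suppose $a<b$. The circle $|\zeta|=b$ lies within hyperbolic distance $\log(7+4\sqrt3)<\log14$ of either pole. By (2), it corresponds to a subset of $\mathbb D_\rho$. Apply Poisson's formula on this circle to $(\tilde f(\zeta)-\tilde f(-\zeta))/\zeta$. We obtain a measure $\tau$ on the circle such that, for every analytic $\tilde f$,
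$$Q_{\tilde f}(a)-Q_{\tilde f}(-a)=\int Q_{\tilde f}\,d\tau,\qquad\|\tau\|_{\rm TV}\le\frac{2a(1-a^2)}{b(1-b^2)}<2.$$
By (4), some combination of the two atoms with unimodular coefficients has a representation of mass less than $2$. Hence $S$ is not resolvable.

2) For real $\beta$, let
$$f_\beta(\zeta)=\tfrac34\big[(1+3\zeta^2)\cos\beta+2\sqrt3\,i\zeta\sin\beta\big].$$
The bracket equals $x^TMx$, where $x=(1,\sqrt3\zeta)^T$ and $M=\begin{pmatrix}\cos\beta&i\sin\beta\\ i\sin\beta&\cos\beta\end{pmatrix}$ is unitary. Therefore
$$|Q_{f_\beta}(\zeta)|\le\tfrac34(1-|\zeta|^2)(1+3|\zeta|^2)\le1,\qquad Q_{f_\beta}(\pm b)=e^{\pm i\beta}.$$
For $a\ge b$, put $\kappa=b/a$ and
$$\tilde f(\zeta)=f_\beta(\kappa\zeta)\,\frac{1-\kappa^2\zeta^2}{1-\zeta^2}.$$
The last factor has nonnegative Taylor coefficients, so its modulus is at most its value at $|\zeta|$. Thus $|Q_{\tilde f}|\le1$ and $Q_{\tilde f}(\pm a)=e^{\pm i\beta}$. Multiplying by a unimodular constant produces any pair of phases.

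When $Z=\mathbb T$, the data determine $\int Q_f\,d\mu$ for all polynomials $f$, and hence for all $f$ analytic in $\mathbb D$. So the function just constructed certifies optimality.

3) By Proposition 1, there is $f\in\mathcal R$ with $\|f\|_\rho=|Q_f(w)|=1$. This maximum is interior, so $f'(w)/f(w)=2\bar w/(1-|w|^2)$. Substituting in (8) gives, for every $z\in Z$,
$$CV(w)\ge\Big|2\bar w-\frac{1-|w|^2}{z-w}\Big|=|\varphi_w(z)-w|\ge1-|w|.$$
This settles both the case $|w|\le1/2$ and the exceptional case. Otherwise $|w|>1/2$ and some sample has $|z-w|\ge2(1-|w|)$. For that sample the middle expression is at least $(3|w|-1)/2\ge1/4$. ∎

Together, the two theorems give the cost of extrapolating from a narrow band.

**Corollary 2.** *Let $\varepsilon$ and $1-\rho$ be smaller than an absolute constant. Let $n$ be the least number of samples in an arc of length $2\pi\varepsilon$ for which $\{0\}$ is resolvable. Then*
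$$\min\Big\{e^{c/\varepsilon},\frac c{1-\rho}\Big\}\le n\le\min\Big\{e^{C/\varepsilon},\frac C{1-\rho}\Big\}.$$

*Proof:* Insert the bounds of Example 1 2) into Theorem 1 and Theorem 2 3). ∎

## V. CONCLUSIONS

For single-pole atoms, the resolution limit has two parts. The required hyperbolic separation is a constant, which further sampling cannot remove. The samples enter through the visibility of each pole. Corollary 2 also quantifies the value of prior information: a known stability margin can replace an exponential sample requirement by one of order $1/(1-\rho)$.

We have not determined the best separation constant for more than two poles, or what happens when the visibility lies between the constants of Theorems 1 and 2. The necessary conditions exclude poles near the edge of $\mathbb D_\rho$, and the visibility bound is weaker when all samples lie in one resonance band. These cases, and the extension to noisy samples, remain open.
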